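# Information Leakage in Zero-Error Source Coding with Quantum Codewords: Uncomputability and Independence of the Rényi Orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a source with a confusion graph is encoded without error into classical codewords, the optimal maximal leakage rate is the logarithm of the fractional chromatic number. It is given by a linear program, and every Rényi order leads to the same value. We show that both properties fail for finite-dimensional quantum codewords. First, although the optimal maximal leakage rate still has a single-letter formula, no algorithm approximates it to within any fixed number of bits. The same holds at every positive order of the graph parameters recently introduced by Mghirbi and Douglas. The Lovász number, at order zero, is therefore the only computable member of that family. Second, the orders are independent: on any compact interval of orders, every continuous function is a uniform limit of differences between the optimal rates of two sources. In particular, any two orders give different graph parameters.

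## I. Introduction

This paper asks how much an eavesdropper must learn from a zero-error source code whose codewords are quantum states.

In the model that goes back to Körner [2], a confusion graph $\Gamma$ joins the pairs of source symbols that the receiver must be able to tell apart. An adversary intercepts the codeword and guesses the source. The maximal leakage [3], [4] is the logarithm of the largest factor by which interception can raise the probability of a correct guess. Liu, Ong, Johnson, Kliewer, Sadeghi and Yeoh [1] proved that the optimal leakage rate is $\log\chi_f(\Gamma)$, which is also the optimal compression rate. Thus the privacy of a classical source code can be optimized by linear programming. The answer is unchanged if maximal leakage is replaced by another Rényi information radius, such as the tunable measures of Liao *et al.* [5].

Quantum codewords can leak less. For example, let a source symbol be a row or column of a $3\times3$ table, filled with signs of a prescribed product. Two symbols must be distinguishable when they contradict each other in some cell. With the products of the Mermin–Peres square [17], this graph has 24 vertices and no independent set larger than 5. A classical code therefore leaks at least $\log 4.8$ bits, whereas a two-qubit code leaks 2 bits.

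Maximal leakage of quantum encodings was defined by Farokhi [6]. Its minimum over the encodings of a graph appears in the work of Duan and Winter [7] as a channel simulation cost. Building on Dalai [8], Mghirbi and Douglas [9] placed this quantity in a family of graph parameters of orders $\alpha\in[0,2]$, which we write as $\Lambda_\alpha$. Order 0 is the Lovász number, order 1 corresponds to Holevo information, and order 2 to maximal leakage. They showed that the family gives a continuum of points in the entanglement-assisted asymptotic spectrum of graphs [10], [11]. They also separated order 1 from order 2, and order 2 from the projective rank $\xi_f$ [12].

These results leave two questions, which to our knowledge have not been answered. Can the optimal leakage be computed, as it can classically? And what does its value at some orders say about its value at the others?

*Contributions and organization:* Section II gives the model and defines $\Lambda_\alpha$ for all $\alpha\ge0$. Our results are the following.

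1) In Section III we prove that the optimal leakage rate cannot be approximated algorithmically to within any fixed number of bits. More generally, for each $\alpha>0$, no computable graph parameter lies between $\Lambda_\alpha$ and $\xi_f$. The leakage rate also equals the worst-case variable-length compression rate with shared entanglement, which is therefore uncomputable as well.

2) In Section IV we prove that the functions $\alpha\mapsto\log\Lambda_\alpha(\Gamma)-\log\Lambda_\alpha(\Gamma')$ are dense in $C[0,A]$ for every finite $A$. Which of two sources is more private can thus change arbitrarily often as the order varies.

The first result rests on $\mathrm{MIP}^*=\mathrm{RE}$ [13] and on the standard graph of a nonlocal game [14]. That combination is known to give undecidability results for quantum graph parameters defined by projections and a trace [15]. Leakage instead involves an arbitrary reference state, and at order zero this freedom makes the problem a semidefinite program. Our main step shows that at every positive order the reference state of a nearly tight code almost commutes with the code, with constants independent of the dimension. It is related in spirit to Vidick's analysis of almost synchronous correlations [16]. A sharp form of the same step gives the second result.

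*Notation:* All Hilbert spaces are finite-dimensional, $\log$ is to base 2, and $r_+=\max\{r,0\}$. The Hilbert–Schmidt norm is $\|\cdot\|_2$. Graph-theoretic terms are collected in Appendix A.

## II. System Model and Problem Formulation

**Source coding with quantum codewords:** Let $\Gamma$ have vertex set $\mathcal X$, the source alphabet. As in [1], sequences of length $t$ must be distinguishable when they are adjacent in the OR power $\Gamma^{\vee t}$. A code assigns to each $x^t\in\mathcal X^t$ a state $\rho_{x^t}$ on a common Hilbert space of any finite dimension. It is *valid* if adjacent sequences receive states with orthogonal supports. Diagonal states give exactly the stochastic mappings of [1].

**Leakage to a guessing adversary:** The adversary applies a measurement $(E_y)$ to the codeword. This defines a classical channel, whose maximal leakage is $\log\sum_y\max_{x^t}\operatorname{Tr}\rho_{x^t}E_y$. Maximizing over measurements and using semidefinite programming duality [19], we obtain

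$$
L^t(\rho)=\log\max_{(E_{x^t})}\sum_{x^t}\operatorname{Tr}\rho_{x^t}E_{x^t}
=\log\min\{\operatorname{Tr}\sigma:\sigma\ge\rho_{x^t}\ \text{for all } x^t\}. \tag{1}
$$

Let $\mathcal L^t_{\rm q}$ be the infimum of (1) over valid codes. The *optimal leakage rate* is $\mathcal L_{\rm q}=\lim_{t\to\infty}\mathcal L^t_{\rm q}/t$.

**Rényi orders:** Fix $\alpha\ge0$, and write $s=1-\alpha$ throughout. Given $\sigma>0$ and a subspace $V$ with inclusion map $J$, define an operator on $V$ and its trace by

$$
\sigma_V=(J^*\sigma^sJ)^{1/s},\qquad w_\alpha(V,\sigma)=\operatorname{Tr}\sigma_V .
$$

For $s=0$ we take $\sigma_V=\exp(J^*(\ln\sigma)J)$. The zero subspace has weight zero. A *representation* of $\Gamma$ is a family of subspaces $(V_x)$ that are orthogonal on every edge.

**Definition 1.** For vertex weights $u\ge0$, let

$$
\Lambda_\alpha(\Gamma,u)=\inf\{\operatorname{Tr}\sigma: w_\alpha(V_x,\sigma)\ge u(x)\text{ for all }x\},
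$$

where the infimum is over representations $(V_x)$ and operators $\sigma>0$. We write $\Lambda_\alpha(\Gamma)$ when $u\equiv1$.

For a state $\rho$ supported on $V$, the Petz divergence $D_\alpha(\rho\|\sigma)$ depends on $\sigma$ only through $\sigma_V$. Its minimum over such $\rho$ is therefore $-\log w_\alpha(V,\sigma)$. Hence, for $0\le\alpha\le2$, the number $\log\Lambda_\alpha(\Gamma)$ is the least Petz information radius of a valid code. This is the parameter of [9], applied to the complement of $\Gamma$. The same computation works for the sandwiched divergence of order $1/(2-\alpha)$.

For classical codes, $\sigma$ and the projections $P_x$ onto $V_x$ are diagonal. Then $w_\alpha(V_x,\sigma)=\operatorname{Tr}\sigma P_x$ at every order, and Definition 1 becomes the linear program for $\chi_f(\Gamma)$.

The following facts are proved in Appendix B.

**Lemma 1.** Let $0\le\alpha\le\alpha'$.

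1. $\omega(\Gamma)\le\Lambda_\alpha(\Gamma)\le\Lambda_{\alpha'}(\Gamma)\le\xi_f(\Gamma)$. Moreover $w_\alpha(V,\sigma)\le\operatorname{Tr}\sigma P$, where $P$ projects onto $V$.
2. For nonnegative integer weights $u$, the blow-up $\Gamma[u]$ satisfies $\Lambda_\alpha(\Gamma[u])=\Lambda_\alpha(\Gamma,u)$.
3. $\Lambda_\alpha$ is multiplicative under OR products, additive under joins, and monotone under homomorphisms.

## III. Maximal Leakage Rate: Characterization and Uncomputability

We first record the single-letter formula. It restates results of [7], [9] in terms of leakage.

**Proposition 1.** For every $\Gamma$ and $t$ we have $\mathcal L^t_{\rm q}=t\log\Lambda_2(\Gamma)$. Hence $\mathcal L_{\rm q}=\log\Lambda_2(\Gamma)$.

*Proof:* Let $\rho\ge0$ be supported on $V$, and let $\sigma>0$. The condition $\rho\le\sigma$ is equivalent to $\|\rho^{1/2}\sigma^{-1}\rho^{1/2}\|\le1$. At order 2 it is therefore equivalent to $\rho\le\sigma_V$.

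In (1) we may take $\sigma>0$ at arbitrarily small cost. The supports of a valid code then form a representation with all weights at least 1. Conversely, such a representation gives the valid code $\rho_x=\sigma_{V_x}/w_2(V_x,\sigma)\le\sigma$. Thus $\mathcal L_{\rm q}^t=\log\Lambda_2(\Gamma^{\vee t})$, and Lemma 1 applies. ∎

Our first main result says that this formula cannot be evaluated, even approximately.

**Theorem 1.** Fix $\alpha>0$, and let $e:\mathbb N\to\mathbb N$ be computable with $e(m)=o(\log m)$. No algorithm outputs, for every graph $\Gamma$, a rational number $r$ such that

$$
\log\Lambda_\alpha(\Gamma)-e(|\mathcal X|)\le r\le\log\xi_f(\Gamma)+e(|\mathcal X|). \tag{2}
$$

In particular, no algorithm approximates $\mathcal L_{\rm q}$, or $\log\Lambda_\alpha$, to within a fixed number of bits.

The proof needs one analytic lemma and one known theorem. For $p,q>0$ put

$$
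h(p,q)=p-q-q\,\frac{(p/q)^s-1}{s},
$$

where the fraction means $\ln(p/q)$ if $s=0$.

**Lemma 2.** Let $\alpha>0$, let $\sigma>0$ have trace 1, and let the space be an orthogonal sum $\bigoplus_iV_i$. Put $\rho=\bigoplus_i\sigma_{V_i}$ and $W=\operatorname{Tr}\rho=\sum_iw_\alpha(V_i,\sigma)$. Then

$$
1-W\ge\min\{\alpha,1\}\,\|\sigma^{1/2}-\rho^{1/2}\|_2^2. \tag{3}
$$

Furthermore, let $0\le E\le I$ with $E\ne0,I$, and put $p=\operatorname{Tr}\sigma E$ and $q=\operatorname{Tr}\rho E$. Then

$$
1-W\ge h(p,q)+h(1-p,W-q). \tag{4}
$$

The proof is in Appendix C. Only (3) is needed in this section.

**Lemma 3** (Ji, Natarajan, Vidick, Wright and Yuen [13]). There is an algorithm that turns a Turing machine into a two-player game with finite question and answer sets, with the following properties.

- If the machine halts, the game is won with probability 1 by projective measurements on a finite-dimensional maximally entangled state.
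- If it does not halt, every finite-dimensional entangled strategy wins with probability at most $1/2$.

The perfect strategies of [13] are projective and consistent. Their measurements therefore commute with the reduced state, and restricting to one of its nonzero eigenspaces gives the form stated here.

*Proof of Theorem 1:* Put $c=\min\{\alpha,1\}$ and fix a rational $\varepsilon$ with $0<\varepsilon<c/12$. Given a machine, construct the game of Lemma 3, taking the two players' question sets to be disjoint.

Let $G$ have a vertex $(i,a)$ for each question $i$ and answer $a$. Join different answers to the same question. Also join Alice's $(i,a)$ to Bob's $(j,b)$ whenever $(i,j)$ is asked with positive probability and $(a,b)$ is rejected.

Let $K$ bound the number of answers to a question, and choose an integer $N\ge K/\varepsilon$. Let $\mathcal U$ be the finite set of weightings $u:V(G)\to\{0,\dots,N\}$ with

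$$
\sum_a u(i,a)\ge(1-\varepsilon)N\qquad\text{for every question }i.
$$

We claim that

$$
\begin{aligned}
\text{the machine halts}&\implies \xi_f(G[u])\le N\ \text{ for some }u\in\mathcal U,\\
\text{it does not halt}&\implies\Lambda_\alpha(G[u])\ge(1+\varepsilon)N\ \text{ for all }u\in\mathcal U.
\end{aligned}\tag{5}
$$

*The halting case.* Take a perfect strategy of local dimension $d$. Let $P_{i,a}$ be Alice's projections and $P_{j,b}$ the transposes of Bob's. The answers $(a,b)$ have probability $\operatorname{Tr}(P_{i,a}P_{j,b})/d$, so adjacent vertices of $G$ carry orthogonal projections.

The weighting $u(v)=\lfloor N\operatorname{Tr}P_v/d\rfloor$ lies in $\mathcal U$. The range of $P_v\otimes I_N$ contains $u(v)$ orthogonal subspaces of dimension $d$. These represent $G[u]$ in dimension $Nd$, so $\xi_f(G[u])\le N$.

*The non-halting case.* Suppose that $\Lambda_\alpha(G,u)<(1+\varepsilon)N$ for some $u\in\mathcal U$. After normalization, there are a state $\sigma>0$ and a representation with

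$$
\sum_aw_\alpha(V_{i,a},\sigma)\ge\frac{1-\varepsilon}{1+\varepsilon}\ge1-2\varepsilon\qquad\text{for every }i.
$$

Let $P_{i,a}$ project onto $V_{i,a}$, and put $P_{i,\perp}=I-\sum_aP_{i,a}$. Lemma 1 gives $\operatorname{Tr}\sigma P_{i,\perp}\le2\varepsilon$. Apply (3) to the decomposition given by the projections for question $j$, including $P_{j,\perp}$. This yields an operator $\rho_j$ that commutes with every $P_{j,b}$ and satisfies

$$
\|\sigma^{1/2}-\rho_j^{1/2}\|_2^2\le2\varepsilon/c.
$$

Let the players share $(\sigma^{1/2}\otimes I)\sum_k|kk\rangle$. Alice measures $(P_{i,a})$ and Bob measures $(P_{j,b}^{\mathsf T})$. On outcome $\perp$ they answer arbitrarily. Outcomes $(a,b)$ have probability $\|P_{i,a}\sigma^{1/2}P_{j,b}\|_2^2$.

Fix a pair $(i,j)$ that can be asked. If $(a,b)$ is rejected, then $P_{i,a}\rho_j^{1/2}P_{j,b}=P_{i,a}P_{j,b}\rho_j^{1/2}=0$. The probability of losing is therefore at most

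$$
4\varepsilon+\sum_{a,b}\|P_{i,a}(\sigma^{1/2}-\rho_j^{1/2})P_{j,b}\|_2^2\le4\varepsilon+\frac{2\varepsilon}c<\frac12 .
$$

This contradicts Lemma 3, and (5) follows.

*Deciding whether the machine halts.* Suppose that an algorithm satisfying (2) exists. For each $u\in\mathcal U$, let $m\ge2$ be the number of vertices of $G[u]$. Search for $T$ with $2e(m^T)<T\log(1+\varepsilon)$, and run the algorithm on $G[u]^{\vee T}$.

Recall that $\Lambda_\alpha$ is multiplicative and $\xi_f$ is submultiplicative. By (5), the output satisfies $r\le T\log N+e(m^T)$ for some $u$ if and only if the machine halts. This would decide the halting problem. ∎

**Corollary 1.** There is no computable function $g$ such that every source has a valid code with block length and codeword dimension at most $g(|\mathcal X|)$ and with $L^t/t\le\mathcal L_{\rm q}+1$.

*Proof:* Suppose that $g$ exists. For an integer $r$, the existence of a code within these bounds with $L^t\le rt$ is a first-order statement over the reals, by (1). It is decidable by Tarski's theorem. By Proposition 1, the least such $r$ lies in $[\mathcal L_{\rm q},\mathcal L_{\rm q}+2]$, contradicting Theorem 1. ∎

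The equality of leakage and compression found in [1] has a quantum counterpart, with classical variable-length messages and shared entanglement. On input $x^t$, the sender measures her half of a finite-dimensional shared state and sends a word $c$ from a finite prefix-free binary code. The receiver is left with operators $\rho_{x^t}^c\ge0$, whose sum over $c$ is a fixed state $\tau$. Validity requires $\rho_{x^t}^c\rho_{v^t}^c=0$ for all adjacent $x^t,v^t$ and all $c$. Let $R^t$ be the infimum, over valid schemes, of the largest expected message length for any input.

**Proposition 2.** We have $\lim_{t\to\infty}R^t/t=\mathcal L_{\rm q}$. This compression rate therefore cannot be approximated algorithmically to within a fixed number of bits.

*Proof:* Take a scheme whose expected length is at most $R$ on every input. The operators $\bigoplus_c2^{-|c|}\rho^c_{x^t}$ are orthogonal on edges. By Jensen's inequality, they have trace at least $2^{-R}$. They are dominated by $\bigoplus_c2^{-|c|}\tau$, whose trace is at most 1 by Kraft's inequality. Normalizing them gives $\mathcal L_{\rm q}^t\le R$.

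Conversely, take a valid code and a state $\tau$ with $\rho_{x^t}\le\lambda\tau$ for all $x^t$. We use quantum rejection sampling [20]. The parties share many purifications of $\tau$. On each copy, a measurement by the sender succeeds with probability $1/\lambda$ and then leaves the receiver with $\rho_{x^t}$.

She sends a flag followed by the Elias delta code of the first successful index. If all copies fail, she sends the other flag followed by $x^t$. This scheme is valid. With enough copies, concavity bounds its expected length by $\log\lambda+2\log(1+\log\lambda)+3$. Now let $\log\lambda$ approach $t\mathcal L_{\rm q}$. ∎

**Remark 1.** The hypothesis $\alpha>0$ in Theorem 1 is necessary, since $\Lambda_0(\Gamma)=\vartheta(\overline\Gamma)$ is the value of a semidefinite program [8], [9]. The theorem concerns additive error in the rate. It does not rule out approximating the rate to within a constant factor.

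## IV. Extensions to Other Leakage Measures: Independence of the Rényi Orders

For classical codes all orders give the same value. For quantum codes, the difference between two sources can approximate any continuous function of the order.

**Theorem 2.** Let $0<A<\infty$, let $f:[0,A]\to\mathbb R$ be continuous, and let $\varepsilon>0$.

1. There are graphs $\Gamma,\Gamma'$ such that
$$
\bigl|\log\Lambda_\alpha(\Gamma)-\log\Lambda_\alpha(\Gamma')-f(\alpha)\bigr|<\varepsilon\qquad\text{for all }\alpha\in[0,A].
$$
2. If $f$ is convex and nondecreasing with $f(0)=0$, then $\Gamma'$ can be taken to be the complete graph on $\omega(\Gamma)$ vertices.
3. For any $0\le\alpha<\alpha'<\infty$ there is a graph with $\omega(\Gamma)=\Lambda_\alpha(\Gamma)<\Lambda_{\alpha'}(\Gamma)$.

### A. A Source with a Prescribed Threshold

We put weights on the example of Section I. Call the rows and columns of a $3\times3$ table *lines*. The graph $M$ has a vertex $(\ell,a)$ for each line $\ell$ and each assignment $a$ of signs to its cells with the required product. That product is $-1$ for the third column and $+1$ for every other line. Two vertices are adjacent if they give different signs to a common cell.

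For $b>0$ and small $\delta>0$, put $\gamma=1-b\delta^2/2$ and

$$
u_{b,\delta}(\ell,a)=\begin{cases}(1+\delta a_{11})/4,&\text{if }\ell\text{ contains cell }(1,1),\\ \gamma/4,&\text{otherwise.}\end{cases}
$$

The two lines through $(1,1)$ force a bias $\delta$ in the reference state. This bias costs the other lines about $\alpha\delta^2/2$ in weight, while their allowance is $b\delta^2/2$. The next lemma shows that no representation, in any dimension, does better to this order.

**Lemma 4.** Fix $A,b>0$. As $\delta\to0$, uniformly for $\alpha\in[0,A]$,

$$
\Lambda_\alpha(M,u_{b,\delta})=1+\tfrac12(\alpha-b)_+\delta^2+O(\delta^3). \tag{6}
$$

For each fixed $\alpha<b$, the value is exactly 1 when $\delta$ is small enough.

*Proof of the upper bound:* Fill the table with the Pauli observables [17]

$$
(O_{ij})=\begin{pmatrix}X\otimes I&I\otimes X&X\otimes X\\ I\otimes Z&Z\otimes I&Z\otimes Z\\ X\otimes Z&Z\otimes X&Y\otimes Y\end{pmatrix}.
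$$

The observables in each line commute and have the required product. Their joint eigenvectors form a representation of $M$. Take $\sigma=(I+\delta O_{11})/4$.

On a line through $(1,1)$, each joint eigenvector is an eigenvector of $\sigma$ and has weight $(1+\delta a_{11})/4$. Every other line contains an observable that anticommutes with $O_{11}$. Its joint eigenvectors thus have equal mass in the two eigenspaces of $O_{11}$, and weight $\mu/4$, where

$$
\mu=\left(\frac{(1+\delta)^s+(1-\delta)^s}2\right)^{1/s}=1-\tfrac12\alpha\delta^2+O(\delta^4).
$$

For $s=0$ this is the geometric mean. Rescaling $\sigma$ gives $\Lambda_\alpha(M,u_{b,\delta})\le\max\{1,\gamma/\mu\}$, as required. ∎

The first row is a clique of total weight 1, so the value is always at least 1. This completes the proof for $\alpha\le b$. The matching lower bound for $\alpha>b$ is proved in Appendix D.

### B. Combining the Thresholds

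*Proof of Theorem 2:* Take $b>0$ and $\delta$ rational. Choose $N$ so that $Nu_{b,\delta}$ is integral, and let $G=M[Nu_{b,\delta}]$. By Lemma 1,

$$
\Lambda_\alpha(G)=N\Lambda_\alpha(M,u_{b,\delta}).
$$

The first row gives a clique of size $N$, and $\Lambda_0(G)=N$ for small $\delta$. Hence $\omega(G)=N$. Choosing $\alpha<b<\alpha'$ proves part 3.

Given $c>0$, put $T=\lceil 2c(\ln2)/\delta^2\rceil$. By (6) and multiplicativity,

$$
\log\Lambda_\alpha(G^{\vee T})=\log N^T+c(\alpha-b)_++O(\delta)
$$

uniformly on $[0,A]$. Now consider any function

$$
f_1(\alpha)=\sum_ic_i(\alpha-b_i)_+\qquad(\text{finite sum},\ c_i>0,\ b_i>0\text{ rational}). \tag{7}
$$

Taking an OR product of the graphs just constructed, we obtain a graph $G_1$ and an integer $N_1$ such that $\log(\Lambda_\alpha(G_1)/N_1)$ is as close to $f_1$ as we wish. Products of cliques are cliques and $\Lambda_0(G_1)=N_1$, so $\omega(G_1)=N_1$.

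Functions of the form (7) uniformly approximate every continuous convex nondecreasing function vanishing at 0. This proves part 2.

For part 1, approximate $f$ by a piecewise linear function with rational breakpoints that is constant near 0. Write it as $c_0+f_1-f_2$, with $f_1,f_2$ of the form (7). Construct $(G_1,N_1)$ and $(G_2,N_2)$ as above, and choose positive integers $p,q$ with $\log(p/q)$ close to $c_0$. Then

$$
\Gamma=G_1\vee K_{pN_2},\qquad\Gamma'=G_2\vee K_{qN_1}
$$

have the required property. ∎

**Corollary 2.** The graph functions $\log\Lambda_\alpha$, $\alpha\ge0$, are linearly independent. Moreover, let $S\subset[0,\infty)$ be compact and let $\beta\ge0$ lie outside $S$. Then there are graphs with

$$
\Lambda_\alpha(\Gamma)<\Lambda_\alpha(\Gamma')\quad\text{for all }\alpha\in S,\qquad\text{but}\qquad\Lambda_\beta(\Gamma)>\Lambda_\beta(\Gamma').
$$

*Proof:* By Theorem 2, a linear relation among finitely many orders would hold for the values of every continuous function at those orders. It must therefore be trivial. For the second claim, take $f=-1$ on $S$ and $f(\beta)=1$. ∎

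**Remark 2.** By Lemma 1, homomorphisms $\Gamma^{\vee t}\to\Gamma'^{\vee t}\vee K_{2^{o(t)}}$ can exist only if $\Lambda_\alpha(\Gamma)\le\Lambda_\alpha(\Gamma')$ at every order. For orders in $[0,2]$, these conditions remain necessary with entanglement assistance [9]. Corollary 2 shows that no proper closed subset of $[0,2]$ supplies conditions that imply all the others. In particular, finitely many orders never suffice.

## Appendix A: Graph-Theoretic Notions

Graphs are finite and simple. We write $K_N$ for the complete graph, $\omega$ for the clique number, $\chi_f$ for the fractional chromatic number, and $\vartheta$ for the Lovász number.

In the *OR product* $\Gamma\vee\Gamma'$, two pairs are adjacent if they are adjacent in at least one coordinate. The *join* of two graphs is their disjoint union with all edges between them added. A *homomorphism* is a vertex map that sends edges to edges.

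The *blow-up* $\Gamma[u]$ replaces each vertex $x$ by a clique of $u(x)$ vertices. The cliques of adjacent vertices are joined completely.

The *projective rank* $\xi_f(\Gamma)$ is the infimum of $d/r$ over representations by $r$-dimensional subspaces of $\mathbb C^d$ [12]. Tensoring representations shows that it is submultiplicative under OR products.

## Appendix B: Proof of Lemma 1

For a unit vector $v$, put $m_\alpha(v)=\langle v,\sigma^sv\rangle^{1/s}$, or $\exp\langle v,(\ln\sigma)v\rangle$ if $s=0$. This is a power mean, so it is nonincreasing in $\alpha$. The exponential and the functions $r\mapsto r^{1/s}$, for nonzero $s\le1$, are convex. Jensen's inequality therefore gives

$$
w_\alpha(V,\sigma)=\max\sum_im_\alpha(v_i),
$$

where the maximum is over orthonormal bases of $V$. It is attained at an eigenbasis of $\sigma_V$.

It follows that $w_\alpha$ is nonincreasing in $\alpha$, is at most $w_0(V,\sigma)=\operatorname{Tr}\sigma P$, and is superadditive on orthogonal sums. Directly from its definition, it is homogeneous in $\sigma$ and multiplicative under tensor products. Also,

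$$
(\sigma_U)_V=\sigma_V\qquad\text{whenever }V\subseteq U. \tag{8}
$$

*Part 1.* Summing weights over a clique gives $\omega\le\Lambda_\alpha$. Monotonicity in the order follows from that of $w_\alpha$. Taking $\sigma=I/r$ gives $\Lambda_\alpha\le\xi_f$.

*Part 2.* Given a representation of $\Gamma[u]$, sum the subspaces belonging to each original vertex and use superadditivity. Conversely, let $n$ be a common multiple of the nonzero weights. Replace $\sigma$ by $\sigma\otimes I_n/n$. Split $V_x\otimes\mathbb C^n$ into $u(x)$ pieces by dividing $\mathbb C^n$ into orthogonal parts of equal dimension. Each piece has weight at least 1.

*Part 3.* Representations pull back along homomorphisms. Tensor products and direct sums give the upper bounds for products and joins.

For the reverse product inequality we adapt the argument used for projective rank in [21]. Let $\sigma$ and $(V_{x,x'})$ be feasible for $\Gamma\vee\Gamma'$, and put $U_x=\sum_{x'}V_{x,x'}$. By (8), $\sigma_{U_x}$ is feasible for $\Gamma'$, so $w_\alpha(U_x,\sigma)\ge\Lambda_\alpha(\Gamma')$. The subspaces $U_x$ represent $\Gamma$. Hence $\operatorname{Tr}\sigma\ge\Lambda_\alpha(\Gamma)\Lambda_\alpha(\Gamma')$.

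For a join, the spans $U,U'$ of the two parts are orthogonal. By (8),

$$
\operatorname{Tr}\sigma\ge\operatorname{Tr}\sigma_U+\operatorname{Tr}\sigma_{U'}\ge\Lambda_\alpha(\Gamma)+\Lambda_\alpha(\Gamma').\qquad∎
$$

## Appendix C: Proof of Lemma 2

By construction, $\rho^s$ is the block-diagonal part of $\sigma^s$. If $s=0$, the same holds for the logarithms. Consequently

$$
\operatorname{Tr}\sigma^s\rho^{1-s}=W\quad(s\ne0),\qquad\operatorname{Tr}\rho(\ln\rho-\ln\sigma)=0\quad(s=0). \tag{9}
$$

We pass to the Nussbaum–Szkoła distributions [18]. Let $\sigma$ have eigenpairs $(p_i,v_i)$ and let $\rho$ have eigenpairs $(q_j,v'_j)$. Put $\pi_{ij}=|\langle v_i,v'_j\rangle|^2$. Using (9), we have

$$
1-W=\sum_{i,j}\pi_{ij}h(p_i,q_j),\qquad
\|\sigma^{1/2}-\rho^{1/2}\|_2^2=\sum_{i,j}\pi_{ij}(\sqrt{p_i}-\sqrt{q_j})^2.
$$

It suffices to compare the summands. The quantity $(r^s-1)/s$ is nondecreasing in $s$, and $h(p,q)=(\sqrt p-\sqrt q)^2$ at $s=1/2$. Thus $h(p,q)\ge(\sqrt p-\sqrt q)^2$ for $s\le1/2$. For $1/2<s<1$, the weighted AM–GM inequality gives

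$$
p^sq^{1-s}\le(2s-1)p+(2-2s)\sqrt{pq},
$$

so $h(p,q)\ge(\alpha/s)(\sqrt p-\sqrt q)^2$. This proves (3).

For (4), we use the standard fact that a Petz divergence of positive order is at least the classical divergence after any measurement [22]. For $\alpha\le1$ this is data processing. For $\alpha>1$, the Petz divergence dominates the sandwiched divergence, which satisfies data processing. Homogeneity allows $\rho$ to be unnormalized. With (9), this yields

$$
\frac{p^sq^{1-s}+(1-p)^s(W-q)^{1-s}-W}{s}\ge0
$$

for $s\ne0$. For $s=0$ it yields $q\ln\frac pq+(W-q)\ln\frac{1-p}{W-q}\ge0$. In both cases the left side equals $1-W-h(p,q)-h(1-p,W-q)$. ∎

## Appendix D: Proof of the Lower Bound in Lemma 4

Let $b\le\alpha\le A$. Implied constants depend only on $b$ and $A$, and never on the dimension.

Take a feasible solution of trace $\lambda\ge1$. We may assume $\lambda\le1+A\delta^2$, since otherwise the bound already holds. Normalize it so that $\operatorname{Tr}\sigma=1$ and $w_\alpha(V_v,\sigma)\ge u_{b,\delta}(v)/\lambda$. Let $P_v$ project onto $V_v$, and put $Q_\ell=I-\sum_aP_{\ell,a}$.

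*Step 1: Approximate commutation.* The weights on every line sum to at least $\gamma/\lambda=1-O(\delta^2)$. By Lemma 1,

$$
\|Q_\ell\sigma^{1/2}\|_2=O(\delta). \tag{10}
$$

Apply Lemma 2 to the four subspaces of line $\ell$ together with the range of $Q_\ell$. This gives an operator $\rho_\ell$, commuting with the projections of that line, such that

$$
\gamma/\lambda\le\operatorname{Tr}\rho_\ell\le1,\qquad\|\sigma^{1/2}-\rho_\ell^{1/2}\|_2=O(\delta). \tag{11}
$$

In particular $\|[P_v,\sigma^{1/2}]\|_2=O(\delta)$ for every vertex $v$. The same bound holds for any fixed word $B$ in the projections $P_v$.

Let $\rho=\rho_{\text{row }2}$. By (10) and (11),

$$
\|Q_\ell B\rho^{1/2}\|_2\le\|Q_\ell\sigma^{1/2}B\|_2+O(\delta)=O(\delta).
$$

Since $Q_\ell$ is a projection, Cauchy–Schwarz gives a second-order bound for any fixed words $B,C$:

$$
|\operatorname{Tr}\rho\,CQ_\ell B|\le\|Q_\ell C^*\rho^{1/2}\|_2\,\|Q_\ell B\rho^{1/2}\|_2=O(\delta^2). \tag{12}
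$$

*Step 2: An algebraic identity.* Consider the universal unital complex algebra generated by idempotents $e_v$, with $e_ve_{v'}=0$ for adjacent vertices of $M$. For a cell $c$ of a line $\ell$, put $o_{\ell,c}=\sum_aa_ce_{\ell,a}$. Work modulo the two-sided ideal generated by the six elements $1-\sum_ae_{\ell,a}$.

In this quotient, the three elements $o_{\ell,c}$ of a line are commuting involutions with the required product. They also do not depend on the line. To see this, let $f_\pm$ and $g_\pm$ be the sums of the idempotents that give sign $\pm$ to $c$ in its row and its column, respectively. Then $f_+g_-=f_-g_+=0$, so $f_+=f_+g_+=g_+$.

Computing $o_{33}$ from its row and from its column now gives

$$
o_{21}o_{11}o_{22}o_{12}=o_{31}o_{32}=o_{33}=-o_{23}o_{13}=-o_{21}o_{22}o_{11}o_{12}.
$$

Thus $o_{11}+o_{22}o_{11}o_{22}=0$ in the quotient.

Return to the projections $P_v$, and put

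$$
F=\sum_aa_{11}P_{\text{row }1,a},\qquad H=\sum_aa_{22}P_{\text{row }2,a}.
$$

We have shown that $F+HFH$ is a fixed finite linear combination of terms $CQ_\ell B$. By (12), $\operatorname{Tr}\rho(F+HFH)=O(\delta^2)$.

The operator $H$ commutes with $\rho$, and $H^2=I-Q_{\text{row }2}$. Another use of (12) gives $\operatorname{Tr}\rho HFH=\operatorname{Tr}\rho F+O(\delta^2)$. Therefore

$$
\operatorname{Tr}\rho F=O(\delta^2). \tag{13}
$$

*Step 3: The cost of the bias.* The four numbers $\operatorname{Tr}\sigma P_{\text{row }1,a}$ sum to at most 1, and each is at least $(1+\delta a_{11})/(4\lambda)$. Each therefore equals $(1+\delta a_{11})/4+O(\delta^2)$. Hence $\operatorname{Tr}\sigma F=\delta+O(\delta^2)$.

Apply (4) to $\rho$, with $E=(I+F)/2$. By (11) and (13),

$$
p=\frac{1+\delta}2+O(\delta^2),\qquad q=\frac12+O(\delta^2),\qquad W=1-O(\delta^2).
$$

Near $p=q=1/2$, Taylor's formula gives $h(p,q)=\alpha(p-q)^2/(2q)+O(|p-q|^3)$. It follows that

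$$
1-\frac\gamma\lambda\ge1-W\ge\tfrac12\alpha\delta^2-O(\delta^3).
$$

Since $\gamma=1-b\delta^2/2$, we conclude that $\lambda\ge1+\tfrac12(\alpha-b)\delta^2-O(\delta^3)$. Taking the infimum over feasible solutions proves (6). ∎
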